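# Measure the Bias Instead of Bounding It: Order-Optimal Sampling Designs for Spatial Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Environmental and health studies often ask how a binary or count response varies with a covariate over fixed target locations. When the data come from nonrandom locations, existing confidence intervals carry a worst-case bias term that requires a known Lipschitz constant. We determine what can be gained by collecting $T$ further responses at $K$ sites of the analyst's choosing. We assume that responses are independent with bounded mean and variance, and that existing sites can be revisited. Optimality is up to constant factors in width and budget, in the plane or in any metric space with a bounded padding parameter.

For known smoothness, we find the minimax width for every linear association, existing network and set of accessible sites. In the part of the width caused by having few sites, randomization acts as if the response surface were $\sqrt K$ times flatter. Sequential designs gain nothing more.

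When the targets are accessible, we give a two-round design that takes no smoothness input. Its intervals cover in finite samples for every bounded surface. If there are at least $6K$ targets and none is an existing site, its worst-case width over bounded covariates is optimal for all moduli of continuity simultaneously. In general, no one-round design achieves this. The width bounds transfer to the coefficient vector of a well-conditioned, misspecified logistic or Poisson regression.

## 1 Introduction

A health agency may want to know how disease prevalence changes with air pollution across the towns it serves. Its data usually come from clinics that were sited for other reasons, and any regression model it fits will be wrong. Burt et al. (2025a,b) make this problem precise. They define the association as the best-fitting coefficient at the target locations, and they widen their intervals by a Wasserstein bound on the bias. The second paper treats discrete responses and establishes coverage under infill asymptotics.

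Two difficulties remain. The bias bound can make the interval too wide to reveal a sign, and it requires the Lipschitz constant of an unknown surface. Better estimators cannot remove either difficulty, since at fixed locations a valid interval must allow for the roughest surface its assumptions permit (Donoho, 1994; Low, 1997; Armstrong and Kolesár, 2018).

The agency can, however, collect more data. Opening a site is expensive, while testing more people at an open site is cheap. There are three natural ways to add sites: (A) choose them purposively, (B) draw them at random, or (C) choose them sequentially as results arrive. We find the best width attainable by each, and we ask whether any of them makes the Lipschitz constant unnecessary.

**Our contributions.** We assume independent responses with bounded mean and variance, and that training sites can be revisited. Our bounds match up to constant factors in width and budget. The lower bounds involve a geometric parameter that is at most 12 in the plane.

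1. For known smoothness, Theorem 1 gives the minimax width under (A), (B) and (C) for every linear association and every configuration of targets, training sites and accessible sites. The optimal design samples pairs of sites from a transport plan, and so estimates the bias that the plan would otherwise only bound.
2. For accessible targets, Theorem 2 gives a two-round design whose intervals need no smoothness assumption. Suppose there are at least $6K$ targets and none is a training site. Then its worst-case width over bounded covariates is optimal among such intervals, for all moduli of continuity at once.
3. Proposition 3 shows that one round cannot do this in general. Corollary 4 transfers the width bounds to the coefficient vector of a well-conditioned generalized linear model (GLM).

**Related work.** The choice between purposive and random sampling goes back to Neyman (1934); Brus and de Gruijter (1997) discuss the spatial case. Spatially balanced samples (Stevens and Olsen, 2004) and designs with close pairs (Diggle and Lophaven, 2006) are in common use. Model-robust design protects against departures from a regression model (Sacks and Ylvisaker, 1984; Waite and Woods, 2022; Hu and Wiens, 2026).

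The closest theory is in numerical integration. Bakhvalov (1959) proved the $\sqrt K$ gain from randomization for the uniform measure on a cube, and we use his method of disjoint bumps. Creutzig et al. (2009) treat general probability measures with exact function values. They bound the randomized error above by quantization errors and below by their increments, and these bounds need not match. Neither work covers the signed weights of an association, noisy existing data, inaccessible sites or coverage without smoothness. Carpentier and Munos (2012) adapt a stratified sample to a differentiable integrand on a cube.

Several of our tools are borrowed. Our estimators are difference estimators with unequal sampling probabilities (Hansen and Hurwitz, 1943; Särndal et al., 1992; see also Zrnic and Candès, 2024). Sampling in proportion to distance from a set of centers is standard for coresets (Feldman and Langberg, 2011). We adapt random partitions of unity from Lee and Naor (2005), and facility-location arguments from Jain and Vazirani (2001) and Mettu and Plaxton (2003).

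## 2 Setup and Background

We first describe the data and the permitted designs, and then the estimand. Throughout, $0<\alpha\le 1/8$. The letters $c,C$ denote positive constants, which are universal unless we say otherwise.

### 2.1 Data-Generating Process

Let $(\mathcal S,d)$ be a finite metric space of locations. It contains fixed training locations $S_1,\dots,S_N$, with responses $Y_1,\dots,Y_N$. We allow $N=0$ and repeated training locations. It also contains distinct targets $S_1^\star,\dots,S_M^\star$, with known covariates $X_m^\star\in\mathbb R^P$. Write $\nu$ for the uniform distribution on the targets.

**Assumption 1.** There is a function $f:\mathcal S\to[0,1]$ such that a response collected at $s$ has mean $f(s)$ and variance at most 1. Given its location, each response is independent of all earlier data.

Upper bounds use only these moment conditions, so other known bounds can be handled by rescaling. Lower bounds and minimax widths refer to Bernoulli responses, and hold equally for Poisson responses.

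**Assumption 2.** New responses can be collected on a nonempty set $\mathcal A\subseteq\mathcal S$ of *accessible* sites, which contains the training locations.

**Definition 1 (Designs).** Let $1\le K\le T$ be integers. A design with budget $(K,T)$ collects at most $T$ new responses from at most $K$ distinct accessible sites. It is *fixed* if the new locations are deterministic. It is *one-round* if they are drawn independently of all responses. A *sequential* design may choose each location from all earlier data and independent randomization.

We measure smoothness by a *modulus*: a nondecreasing concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$. Then $D(x,y)=\omega(d(x,y))$ satisfies the triangle inequality. Define
$$
\mathcal H=\{h:\mathcal S\to[-1,1] \;:\; |h(x)-h(y)|\le D(x,y)\text{ for all }x,y\},\qquad \mathcal F_\omega=\{f\in\mathcal H:f\ge0\}.
$$
The Lipschitz assumption of Burt et al. (2025b) is the case $\omega(\rho)=\min(1,L\rho)$. Hölder classes are also included. Let $\mathcal F_{\rm all}$ contain every function from $\mathcal S$ to $[0,1]$.

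The next assumption is needed only for optimality. Balls $B(x,\rho)$ are closed.

**Assumption 3 (Padding parameter $\theta\ge1$).** For every $\Delta>0$, there is a random partition of $\mathcal S$ into cells of diameter at most $\Delta$ such that each ball $B(x,\Delta/\theta)$ lies within one cell with probability at least $1/2$.

In the plane, a randomly shifted square grid gives $\theta=12$. One can take $\theta$ of the order of the doubling dimension (Gupta et al., 2003), and of constant order on planar networks (Klein et al., 1993). Every finite metric space has $\theta=O(\log(2|\mathcal S|))$ (Bartal, 1996).

### 2.2 Model and Estimand

Following Burt et al. (2025b), the GLM association with cumulant function $\kappa$ is
$$
\beta(f)=\arg\max_\beta\ \frac1M\sum_{m}\big\{f(S_m^\star)X_m^{\star\mathsf T}\beta-\kappa(X_m^{\star\mathsf T}\beta)\big\}.
$$
It depends on $f$ only through $P$ linear functionals. We therefore work first with a *linear association*
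$$
w(f)=\sum_m w_mf(S_m^\star),
$$
where the weights are known and may have either sign. Every least-squares coefficient has this form. Section 3.3 returns to $\beta(f)$.

**Definition 2 (Minimax width).** An interval $I$ is *valid on* $\mathcal F$ if $\mathbb P_f(w(f)\in I)\ge1-\alpha$ for all $f\in\mathcal F$. The probability includes any randomization in the design. We write $W_{\rm fix}(K,T)$, $W_{\rm one}(K,T)$ and $W_{\rm seq}(K,T)$ for the infimum of $\sup_{f\in\mathcal F_\omega}\mathbb E_f|I|$ over fixed, one-round and sequential designs respectively, with intervals valid on $\mathcal F_\omega$.

## 3 Optimal Designs for Spatial Associations

**Overview of Design Strategy.** We transport the target weights to the training locations and to a few new sites, which we call *anchors*. Moving weight from $x$ to $y$ creates a bias proportional to $f(x)-f(y)$. We estimate the total bias by drawing pairs $(x,y)$ from the transport plan and measuring both ends. When the modulus is unknown, a first round of pairs tells us which plan to use.

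### 3.1 Known Smoothness

Put $\tau=T^{-1/2}$ and $\|h\|_N^2=\sum_n h(S_n)^2$. For $Z\subseteq\mathcal S$ and $0<t\le1$, define
$$
\begin{aligned}
r&=\max\{w(h):h\in\mathcal H,\ \|h\|_N\le1,\ |h|\le\tau\text{ on }\mathcal A\},\\
Q(Z,t)&=\max\{w(h):h\in t\mathcal H,\ \|h\|_N\le1,\ h=0\text{ on }Z\},\\
q(t)&=\min_{1\le|Z|\le3K}Q(Z,t).
\end{aligned}
$$
The term $r$ is the cost of limited responses and of extrapolation beyond $\mathcal A$. The term $q$ is the cost of limited sites. We write $q_{w,\omega}$ when the dependence matters.

**Theorem 1.** *Under Assumptions 1–3, the following hold for every $w$, $\omega$ and budget $(K,T)$.*

*(a) For fixed designs,*
$$
W_{\rm fix}(K,T)\ge c\{r+q(1)/\theta\},\qquad W_{\rm fix}(3K,4T)\le C\alpha^{-1/2}\{r+q(1)\}.
$$

*(b) For random and sequential designs,*
$$
W_{\rm seq}(K,T)\ge c\{r+q(K^{-1/2})/\theta\},\qquad W_{\rm one}(5K,8T)\le C\alpha^{-1/2}\{r+q(K^{-1/2})\}.
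$$

*(c) By solving polynomially many second-order cone programs, one can find a fixed design and a one-round design with the larger budgets above. Their widths are at most $C\theta\alpha^{-1/2}W_{\rm fix}(K,T)$ and $C\theta\alpha^{-1/2}W_{\rm seq}(K,T)$ respectively.*

The proof is in Appendices A–C. Its main step, Lemma B.1, shows that for arbitrary signed weights, either a few anchors control the bias or the bias can be spread over many disjoint bumps.

**The Value of Randomization.** With no training data, $q(K^{-1/2})=q(1)/\sqrt K$. With training data, let $\|b\|_\omega=\max_{h\in\mathcal H}b(h)$ for a signed measure $b$. Every $v\in\mathbb R^N$ satisfies
$$
q(K^{-1/2})\le\|v\|_2+K^{-1/2}\Big\|w-\sum_nv_n\delta_{S_n}\Big\|_\omega .
$$
For a Lipschitz modulus, the last norm is at most the Wasserstein bias bound of Burt et al. (2025a) for the estimator $v^{\mathsf T}Y$. So the design divides that bound by $\sqrt K$, at the price of the term $r$. If the targets are accessible, then $r\le\tau\|w\|_1$.

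**Statement of the Design.** Add a dummy site $\partial$, with $D(x,\partial)=1$ for $x\in\mathcal S$. All functions and responses are zero at $\partial$, and $\delta_\partial=0$. Given $Z$, move each of its points to a nearest accessible site, and call the resulting anchor set $Z'$. Put $c_{xy}=\tau+tD(x,y)$ and solve
$$
\begin{gathered}
\min\ \|v\|_2+\tau\|\zeta\|_1+\sum_{x,y}\gamma_{xy}c_{xy}+\|b\|_\omega\\
\text{subject to}\quad w=\sum_nv_n\delta_{S_n}+\zeta+\sum_{x,y}\gamma_{xy}(\delta_x-\delta_y)+b .
\end{gathered}\tag{1}
$$
Here $\zeta$ is a signed measure on $Z'$, $b$ is a signed measure on $\mathcal S$, and $\gamma\ge0$ is indexed by pairs in $\mathcal A\cup\{\partial\}$.

Take $t=K^{-1/2}$ and put $G=\sum\gamma_{xy}c_{xy}$. At each anchor $z$, average $\lceil T|\zeta_z|/\|\zeta\|_1\rceil$ new responses to get $\bar Y_z$. Draw $K$ independent pairs $(x_k,y_k)$ with probabilities $\gamma_{xy}c_{xy}/G$. To *measure* a pair, average $\lceil T/K\rceil$ fresh responses at each end and take the difference. Call these differences $\Delta_k$. The interval is
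$$
v^{\mathsf T}Y+\sum_z\zeta_z\bar Y_z+\frac GK\sum_{k=1}^K\frac{\Delta_k}{c_{x_ky_k}}
\ \pm\ \Big\{\|b\|_\omega+\alpha^{-1/2}\big(\|v\|_2^2+\tau^2\|\zeta\|_1^2+2G^2\big)^{1/2}\Big\}.\tag{2}
$$
Terms with zero weight are omitted.

### 3.2 Unknown Smoothness

We now drop the smoothness assumption. We also allow the covariate to be chosen after the survey is designed, provided the choice does not use the data. Define
$$
\Psi(\omega)=T^{-1/2}+K^{-1}+q_{\nu,\omega}(K^{-1/2}).
$$
Let $m_K(w)$ be the sum of all but the $3K-1$ largest values of $|w_m|$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the targets are accessible. There is a two-round design with budget $(CK,CT)$, computable in polynomial time, whose only inputs are the locations, $K$ and $T$. For every $w$ with $\max_m|w_m|\le1/M$, it yields an interval $I$ such that:*

*(a) $I$ is valid on $\mathcal F_{\rm all}$;*

*(b) $\mathbb E_f|I|\le C\alpha^{-1}\Psi(\omega)$ for every modulus $\omega$ and every $f\in\mathcal F_\omega$.*

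*(c) Conversely, suppose also that Assumption 3 holds and no target is a training location. For any $w$ and $\omega$, any sequential design with budget $(K,T)$, and any interval $I'$ valid on $\mathcal F_{\rm all}$,*
$$
\sup_{f\in\mathcal F_\omega}\mathbb E_f|I'|\ge c\Big\{\frac{\|w\|_1}{\sqrt T}+\frac{m_K(w)}K+\frac{q_{w,\omega}(K^{-1/2})}\theta\Big\}.
$$
*For $w=\nu$ and $M\ge6K$, this is at least $c\Psi(\omega)/\theta$. If the design is fixed, the left side is also at least $c\,m_K(w)$.*

The competitor in (c) may be tailored to $\omega$, while our design is the same for all moduli. We prove (c) in Appendix C. The construction and the proofs of (a) and (b) are in Appendix D.

**Choosing a Plan Without Estimating the Modulus.** A sample cannot give a useful upper bound on the modulus, and different moduli call for different anchors. We instead build transport plans in layers of geometrically decreasing mass. The plans form a tree with $O(4^j)$ layers at depth $j$, and every modulus is served by some branch. Deep layers carry so little mass that $O(K)$ pairs suffice to evaluate the whole tree.

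The second round cannot be avoided.

**Proposition 3.** *For every $A\ge1$, there are a budget $(K,T)$ and $M\ge 6K$ accessible targets on the real line, with no training data, for which the following holds. Take any one-round design with at most $AK$ sites and any number of responses, and any interval $I$ for $\nu(f)$ that is valid on $\mathcal F_{\rm all}$. Then $\sup_{f\in\mathcal F_\omega}\mathbb E_f|I|\ge A\Psi(\omega)$ for some Lipschitz modulus $\omega$.*

The proof is in Appendix E.

### 3.3 Logistic and Poisson Coefficients

**Assumption 4.** The GLM is logistic or Poisson, $|X^\star_{mp}|\le1$, and $X^{\star\mathsf T}X^\star/M\succeq\lambda_0 I_P$ with $\lambda_0>0$. We consider only surfaces for which $\beta(f)$ exists and $\|\beta(f)\|_2\le B_0$, where $B_0\ge4\sqrt P/\lambda_0$ is known.

**Corollary 4.** *Under Assumptions 1–4, consider simultaneous intervals for the $P$ coordinates of $\beta(f)$, judged by the expected length of the longest. Constants may now depend on $P,\lambda_0,B_0,\alpha$.*

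*(a) Theorem 1(a,b) holds with each bound maximized over the weights $w^p_m=X^\star_{mp}/M$, and with the budgets in the upper bounds multiplied by $P$.*

*(b) If the targets are accessible, the design of Theorem 2 gives valid intervals without any smoothness assumption. Their width is at most $C\Psi(\omega)$ on every $\mathcal F_\omega$. Suppose also that the model has an intercept, $M\ge6K$, and no target is a training location. Then any such valid intervals from a sequential design with budget $(K,T)$ have worst-case width at least $c\Psi(\omega)/\theta$ on $\mathcal F_\omega$.*

The proof is in Appendix F.

## 4 Examples

**A Planar Region.** Let the targets be a sufficiently fine, accessible grid in the unit square, with no training data. Fix a nonzero modulus, and let $w(f)$ be the least-squares slope on a fixed, continuous, nonconstant covariate.

Then $r\asymp T^{-1/2}$ and $q(1)\asymp\omega(K^{-1/2})$. The upper bounds follow from $|w_m|\lesssim1/M$ and a regular grid of anchors. For the lower bounds, take a subsquare $U$ on which $w_m\gtrsim1/M$, and use the test functions $\min\{\tau,D(\cdot,U^c)\}$ and $D(\cdot,Z\cup U^c)$. For a Lipschitz surface, the optimal widths have the following orders.

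| New sites | Lipschitz constant known | No smoothness assumed for coverage |
|---|---|---|
| Fixed | $T^{-1/2}+K^{-1/2}$ | $1$ |
| Random or sequential | $T^{-1/2}+K^{-1}$ | $T^{-1/2}+K^{-1}$ |

Concavity gives $\omega(K^{-1/2})K^{-1/2}\ge\omega(1)/K$. So in this example, with random sites, dropping the smoothness assumption costs nothing in rate for any fixed nonzero modulus.

**A Rapidly Varying Covariate.** Suppose the targets form pairs at distance at most $\delta$, with weights $1/M$ and $-1/M$ in each pair. Then $q(K^{-1/2})\le\omega(\delta)/(2\sqrt K)$, however large the region is. An association can thus be estimated well from far too few sites to predict the surface.

**The Geometric Condition.** The factor $\theta$ cannot be deleted. Take $\mathcal S=\mathcal A=\{0,1\}^n$ with normalized Hamming distance, $D=d$, $w$ uniform and $N=0$. For fixed $K$, $q(1)\to1/2$ as $n\to\infty$. Yet by the Efron–Stein inequality, simple random sampling has standard deviation $O(\tau+(nK)^{-1/2})$.

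## 5 Discussion

Our results say how much of the width of a bias-aware spatial interval can be removed by additional sampling. They also show that the Lipschitz constant is dispensable once the targets can be sampled at random.

There are limitations. Coverage averages over the random choice of sites. We have not optimized constants; those in Theorem 2 are large, and we report no simulations. Theorem 1 is optimal for each linear association separately. In contrast, Theorem 2 is optimal in the worst case over bounded covariates, and Corollary 4 concerns the longest of the $P$ intervals. We leave open whether one can adapt to every modulus while also exploiting cancellation in a particular covariate.

## A Proof of the Upper Bounds for Known Smoothness

**Lemma A.1.** *The minimum in (1) is attained and is at most $6r+4Q(Z,t)$.*

*Proof.* Program (1) is the infimal convolution, evaluated at $w$, of the support functions of four sets:
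$$
\{\|h\|_N\le1\},\quad\{|h|\le\tau\text{ on }Z'\},\quad\{|h(x)-h(y)|\le c_{xy}\text{ on }\mathcal A\cup\{\partial\}\},\quad\mathcal H .
$$
Each is closed and convex, with $0$ in its relative interior. For such sets, the infimal convolution is attained and equals the support function of the intersection (Rockafellar, 1970, Corollary 16.4.1). The intersection contains the positive and negative parts of each of its members. So it suffices to show $|w(h)|\le3r+2Q(Z,t)$ for every $h\ge0$ in the intersection.

Define
$$
g(s)=\min\Big\{\min_{y\in\mathcal A}\,[h(y)+2tD(s,y)],\ \ 2tD(s,Z\cup\{\partial\})\Big\}.
$$
Then $g\ge0$, $g\in2t\mathcal H$, $g=0$ on $Z$, and $g\le h$ on $\mathcal A$.

Fix $x\in\mathcal A$. For $y\in\mathcal A\cup\{\partial\}$, we have $h(x)\le h(y)+\tau+tD(x,y)$. If $z\in Z$ was moved to $z'$, then $D(x,z')\le2D(x,z)$, and so $h(x)\le2\tau+2tD(x,z)$. Hence $0\le h-g\le2\tau$ on $\mathcal A$.

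By Assumption 2, $\|g\|_N\le1$ and $\|h-g\|_N\le1$. Also $h-g\in3\mathcal H$. Therefore $|w(g)|\le2Q(Z,t)$ and $|w(h-g)|\le3r$. ∎

*Proof of the upper bounds in Theorem 1.* Take any $Z$ with $|Z|\le3K$, and let $t=K^{-1/2}$. The center of (2) has expectation $w(f)-b(f)$, and $|b(f)|\le\|b\|_\omega$.

Its three terms are independent. The first two have variances at most $\|v\|_2^2$ and $\tau^2\|\zeta\|_1^2$. Given the pair $(x,y)$,
$$
\mathbb E\Delta_k^2\le D(x,y)^2+2K\tau^2\le2Kc_{xy}^2,
$$
so the third has variance at most $2G^2$. Chebyshev's inequality gives validity, and Lemma A.1 bounds the width by $C\alpha^{-1/2}\{r+Q(Z,t)\}$. The design uses at most $5K$ sites and $T+3K+2K\lceil T/K\rceil\le8T$ responses.

For a fixed design, take $t=1$ and measure no pairs. The additional bias is at most $\sum\gamma_{xy}D(x,y)\le G$, which we add to the half-width. The same width bound follows, with budget $(3K,4T)$. In both cases, minimize over $Z$. ∎

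## B Anchors or Disjoint Bumps

Put $E=1/(t\sqrt K)$. Let $\Lambda(t)$ be the largest $\lambda\ge0$ for which there are $h_1,\dots,h_{3K}\in\mathcal H$ with disjoint supports, $\|h_j\|_N\le E$ and $w(h_j)=\lambda$. We call these functions *bumps*. A signed sum of disjointly supported members of $\mathcal H$ lies in $2\mathcal H$, because any two locations meet at most two supports.

**Lemma B.1.** *Under Assumption 3, there is a set $Z$ with $1\le|Z|\le3K$ and*
$$
Q(Z,t)\le C\theta\,tK\Lambda(t).
$$
*It can be found by solving at most $|\mathcal S|^2$ second-order cone programs.*

*Proof.* Write $\Lambda=\Lambda(t)$. We choose $Z$ so that balls far from it carry little bias, and then cut a worst-case function into pieces supported on such balls.

*Step 1: choosing the anchors.* For each ball $B$ whose radius is zero or a distance in $\mathcal S$, let
$$
\ell(B)=\max\{w(g):g\in\mathcal H,\ \|g\|_N\le E,\ \operatorname{supp}g\subseteq B\}.
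$$
Given $\lambda$, scan the balls with $\ell(B)>\lambda$ in order of increasing radius. Keep each ball that is disjoint from those already kept. Among $0$ and the values of $\ell$, choose the smallest $\lambda$ for which fewer than $3K$ balls are kept.

If $\lambda>0$, the preceding value yields $3K$ disjoint balls with $\ell(B)\ge\lambda$. Thus $\lambda\le\Lambda$ in all cases. Let $Z$ consist of the kept centers and one arbitrary point. A ball with $\ell>\lambda$ meets a kept ball of no larger radius, so
$$
d(x,Z)>2\rho\quad\Longrightarrow\quad\ell(B(x,\rho))\le\Lambda.\tag{B.1}
$$

*Step 2: a random partition of unity.* For $i\in\mathbb Z$, let $\chi_i$ be the tent function equal to 1 at $2^i$ and to 0 outside $(2^{i-1},2^{i+1})$. These functions sum to 1 on $(0,\infty)$.

For each $i$, draw a partition from Assumption 3 with $\Delta=2^{i-2}$. For each cell $U$, set
$$
\psi_U(x)=\min\{1,\theta\,d(x,\mathcal S\setminus U)/\Delta\},\qquad \bar\psi_i=\mathbb E\max_U\psi_U,\qquad
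\phi_{i,U}=\chi_i(d(\cdot,Z))\,\frac{\psi_U}{\bar\psi_i}.
$$
The functions $\psi_U$ and $\bar\psi_i$ are $(\theta/\Delta)$-Lipschitz, and $\bar\psi_i\ge1/2$. Hence $0\le\phi_{i,U}\le2$, and $\phi_{i,U}$ has Lipschitz constant at most $(1+6\theta)/\Delta\le7\theta/\Delta$. Off $Z$, we have $\mathbb E\sum_{i,U}\phi_{i,U}=1$. Among indices $i$ of one parity, the functions $\phi_{i,U}$ have disjoint supports.

*Step 3: cutting.* Choose $h\in\mathcal H$ with $h=0$ on $Z$, $\|h\|_N^2\le KE^2$ and $w(h)=Q(Z,t)/t$. Let $\phi=\phi_{i,U}$, and suppose $\phi(x)\ne0$. Then $2\Delta<d(x,Z)<8\Delta$, so $|h(x)|\le\omega(8\Delta)$. For every $y$,
$$
|h(x)\phi(x)-h(y)\phi(y)|\le\omega(8\Delta)\min\Big\{2,\frac{7\theta\,d(x,y)}\Delta\Big\}+2D(x,y)\le58\,\theta D(x,y).
$$
The last step uses $\omega(a)\min(1,b/a)\le\omega(b)$, which follows from concavity and monotonicity. So the *piece* $g=h\phi/(58\theta)$ lies in $\mathcal H$ and satisfies $|g|\le|h|$. It is supported in $B(x,\Delta)$, and (B.1) gives
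$$
w(g)\le\Lambda\max\{1,\|g\|_N/E\}.\tag{B.2}
$$
By linearity, some realization and some parity give disjointly supported pieces with
$$
\sum_gw(g)\ge\frac{w(h)}{116\,\theta},\qquad\sum_g\|g\|_N^2\le KE^2 .
$$

*Step 4: regrouping.* If $\Lambda=0$, then (B.2) finishes the proof. Otherwise, discard the pieces with $w(g)\le0$. By (B.2), those with $\|g\|_N>E$ contribute at most $\Lambda\sum\|g\|_N^2/E^2\le K\Lambda$.

Each remaining piece contributes at most $\Lambda$. Collect them greedily into groups with totals in $(2\Lambda,3\Lambda]$, leaving a remainder of at most $2\Lambda$. At most $K/4$ groups have a sum with $\|\cdot\|_N>2E$. For every other group, half of its sum lies in $\mathcal H$, has $\|\cdot\|_N\le E$, and has $w$-value greater than $\Lambda$. By the definition of $\Lambda$, there are at most $3K-1$ such groups. Therefore
$$
\frac{w(h)}{116\,\theta}\le K\Lambda+3\Lambda\Big(\frac K4+3K-1\Big)+2\Lambda\le11K\Lambda .\qquad∎
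$$

## C Proof of the Lower Bounds

Every surface in this section takes values in $[1/4,3/4]$. For Bernoulli or Poisson laws with means $a,b$ in this range, the Kullback–Leibler (KL) divergence is at most $6(a-b)^2$.

### C.1 Preliminary Results

Let $f_0\equiv1/2$. Suppose $I$ is valid at both $f_0$ and $f_1$, and let TV be the total variation distance between their data laws. Under $f_0$, the interval contains both values with probability at least $1-2\alpha-\mathrm{TV}$. Hence
$$
\mathbb E_{f_0}|I|\ge(3/4-\mathrm{TV})\,|w(f_1)-w(f_0)|.\tag{C.1}
$$

**Lemma C.1.** *Suppose $|h|\le1$, $\|h\|_N\le1$, and $|h|\le\tau$ wherever the design can sample. If $I$ is valid at $f_0$ and $f_0+h/10$, then $\mathbb E_{f_0}|I|\ge w(h)/20$.*

*Proof.* By the chain rule, the KL divergence is at most $0.06(1+T\tau^2)=0.12$ for any sequential design. Pinsker's inequality gives $\mathrm{TV}\le1/4$. Apply (C.1). ∎

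**Lemma C.2.** *Let $I$ be valid on the support of a prior on $f$, and let $k\ge1$. Condition on information that determines $I$. Suppose that, with probability at least $7/8$, the conditional law of $w(f)$ is that of a constant plus $\lambda$ times a sum of at least $k$ independent uniform signs. Then $\mathbb E|I|\ge\lambda\sqrt k/8$.*

*Proof.* Such a law has atoms spaced $2\lambda$ apart, each of probability at most $\min(1/2,k^{-1/2})$. An interval shorter than $\lambda\sqrt k/2$ contains at most $\lceil\sqrt k/4\rceil$ atoms, and so has probability at most $1/2$. Coverage then gives $7/8\le1/8+1/2+\mathbb P(|I|\ge\lambda\sqrt k/2)$. ∎

### C.2 Completing the Proof of Theorem 1

Lemma C.1 gives $W_{\rm fix}(K,T)\ge W_{\rm seq}(K,T)\ge r/20$.

*Fixed designs.* Take the bumps for $t=1$. At least $K$ of their supports contain no new site. Half the sum of $K$ such bumps lies in $\mathcal H$ and satisfies the conditions of Lemma C.1. Thus
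$$
W_{\rm fix}(K,T)\ge K\Lambda(1)/40.\tag{C.2}
$$

*Sequential designs.* Take the bumps for $t=K^{-1/2}$, so that $\|h_j\|_N\le1$. Let $f=1/2+\sum_j\sigma_jh_j/100$, with independent uniform signs $\sigma_j$. Then $f\in\mathcal F_\omega$.

Flipping $\sigma_j$ changes the law of the training responses on the $j$th support by at most $\sqrt{12}/100<1/24$ in total variation. We may therefore generate these responses using an independent coin: with probability $23/24$, they are drawn from a law that does not depend on $\sigma_j$.

Reveal all the coins, and reveal $\sigma_j$ whenever its coin falls the other way. Also reveal $\sigma_j$ as soon as the design visits the $j$th support. The law of every observation depends only on revealed signs, so the unrevealed signs stay independent and uniform.

The coins reveal $K/8$ signs on average, and so at most $K$ with probability at least $7/8$. Visits reveal at most $K$ more. On that event at least $K$ signs remain, and Lemma C.2 gives
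$$
W_{\rm seq}(K,T)\ge\sqrt K\,\Lambda(K^{-1/2})/800.\tag{C.3}
$$

Combining (C.2) and (C.3) with Lemma B.1 proves the lower bounds in (a) and (b). For (c), use the set $Z$ from Lemma B.1 in Appendix A. ∎

### C.3 Proof of Theorem 2(c)

An interval valid on $\mathcal F_{\rm all}$ is valid on $\mathcal F_\omega$, so Theorem 1 supplies the term in $q$. For the term $\tau\|w\|_1$, apply Lemma C.1 with $h=\tau\operatorname{sign}(w)$ on the targets and $h=0$ elsewhere.

Next, sort the targets by decreasing $|w_m|$ and deal them cyclically into $3K$ groups. Each group has total absolute weight at least $m_K(w)/(3K)$. Under $f_0$, some group is visited with probability at most $1/3$. Define $f_1$ by adding $\operatorname{sign}(w)/4$ to $f_0$ on that group. The group contains no training location, so the two data laws can be coupled until it is visited. Thus $\mathrm{TV}\le1/3$, and (C.1) gives the term $m_K(w)/K$.

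For a fixed design, perturb all unvisited targets in the same way. Their total absolute weight is at least $m_K(w)$, and $\mathrm{TV}=0$. Finally, $m_K(\nu)\ge1/2$ when $M\ge6K$. ∎

## D The Two-Round Design

We first build a family of plans from the locations alone, and show that it contains a good plan for every modulus. We then select a plan from data and construct the interval. We write $|\mu|$ for the total mass of a nonnegative measure $\mu$.

### D.1 Candidate Plans

Put $\varepsilon_0=K^{-1}+\tau$, and $\varepsilon_i=2^i\varepsilon_0$ for $0\le i\le\lceil\frac12\log_2K\rceil$. Let $J$ be the least positive integer with $64^J\ge\sqrt K$. Let $\mathcal R$ be the set of distances in $\mathcal S$, including 0.

A *plan* is determined by a level $\varepsilon=\varepsilon_i$ and positive *quotas* $a_1,\dots,a_J$; we set $a_0=1$. Start with no anchors, radius $\rho_0=0$ and unassigned mass $\nu_0=\nu$. At step $j=1,\dots,J$, define the measure
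$$
p_j=\sum_{l=1}^j64^l\nu_{l-1}.
$$
A *trial at radius $\rho$* assigns part of $\nu_{j-1}$ as follows, using fixed orderings throughout.

1. Call a target $x$ *heavy* if $p_j(B(x,2\rho))\ge1/K$. Take the heavy targets in turn. If no anchor lies within $4\rho$ of $x$, make $x$ an anchor. Send all the unassigned mass of $x$ to an anchor within $4\rho$.
2. Take the training observations in turn. Send to observation $n$ as much unassigned mass from $B(S_n,\rho)$ as possible, up to the capacity $64^j\varepsilon^2$.

Step $j$ adopts the trial at the smallest $\rho\in\mathcal R$, $\rho\ge\rho_{j-1}$, that leaves at most $a_j64^{-j}$ mass unassigned. Such a radius exists, because every target is heavy at the largest one. Call it $\rho_j$, and call the remaining measure $\nu_j$.

The assignments made at step $j$ form a measure $\gamma_j$ on pairs (target, destination), which we call a *layer* of depth $j$. A last layer $\gamma_{J+1}$ sends $\nu_J$ to $\partial$. Let $v_n$ be the total mass sent to observation $n$, and put $\Pi=|p_J|\ge1$. By construction,
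$$
|\gamma_j|\le|\nu_{j-1}|\le a_{j-1}64^{1-j},\qquad\Pi\le64\sum_{j=0}^Ja_j .\tag{D.1}
$$

**Lemma D.1.** *A plan has at most $K\Pi$ anchors, and $\|v\|_2^2\le3\varepsilon^2\Pi$.*

*Proof.* To an anchor $z$ opened at step $j$, attach the ball $B(z,2\rho_j)$. These balls are disjoint because the radii are nondecreasing. Each has $p_J$-mass at least $1/K$, which gives the first claim.

Let $v_{nj}$ be the mass sent to observation $n$ at step $j$. Then
$$
v_n^2\le2\sum_jv_{nj}\sum_{l\le j}v_{nl}\le3\varepsilon^2\sum_j64^jv_{nj}.
$$
Sum over $n$, using $\sum_nv_{nj}\le|\nu_{j-1}|$. ∎

A plan is a *candidate* if its quotas are integer powers of 2, satisfy $a_j\ge a_{j-1}/2$, and have $\sum_{j=0}^Ja_j\le2^{13}$.

For a candidate, the numbers $1+\log_2(a_l/a_{l-1})$, $l\le j$, are nonnegative integers with sum at most $j+13$. So there are at most $\binom{2j+13}{j}\le C4^j$ possible sequences $(a_1,\dots,a_j)$. Layers do not depend on later quotas, and we identify layers that have the same level, depth and quotas up to that depth. With (D.1), this gives:
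$$
\text{at each level there are at most }C4^j\text{ layers of depth }j,\text{ each of mass at most }C64^{-j}.\tag{D.2}
$$
Since $4^J\le4K^{1/6}$, there are at most $CK$ layers in all, and they can be computed in polynomial time. We ignore layers of zero mass.

### D.2 Every Modulus Has a Good Candidate

Define the *score* of a layer by
$$
s(\gamma)^2=\frac{|\gamma|}K\int\{f(x)-f(y)\}^2\,d\gamma(x,y).
$$

**Lemma D.2.** *If $f\in\mathcal F_\omega$ and $\varepsilon=\varepsilon_i\ge q_{\nu,\omega}(K^{-1/2})$, then some candidate at level $\varepsilon$ has $\sum_{j=1}^{J+1}s(\gamma_j)\le C\varepsilon$.*

*Proof.* Let $Z^\ast$ attain $q_{\nu,\omega}(K^{-1/2})$. By rescaling,
$$
\nu(h)\le\varepsilon\max\{\sqrt K,\|h\|_N\}\quad\text{for all }h\in\mathcal H\text{ that vanish on }Z^\ast.\tag{D.3}
$$
Put $\lambda_j=64^j\varepsilon\sqrt K$. Let $\rho_j^\circ$ be the largest $\rho\in\mathcal R$ with $\omega(\rho)\le\lambda_j$.

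We choose the quotas recursively. Given steps $1,\dots,j-1$, let $\nu_j^\circ$ be the mass that the trial at $\rho_j^\circ$ would leave. Let $a_j$ be the smallest power of 2 that is at least $\max\{a_{j-1}/2,\ 64^j|\nu_j^\circ|\}$. That trial meets the quota, so $\rho_j\le\rho_j^\circ$ by induction. We claim that
$$
\sum_{j=1}^J64^j|\nu_j^\circ|\le3+2\sqrt\Pi.\tag{D.4}
$$
Consider the pairs $(x,j)$ with $\nu_j^\circ(x)>0$. Call one *near* if $d(x,Z^\ast)\le\rho_j^\circ$, and *far* otherwise.

*Near pairs.* Fix $z\in Z^\ast$. Let $k$ be the last step, if any, at which some $x\in B(z,\rho_k^\circ)$ has $\nu_k^\circ(x)>0$. This $x$ is not heavy in that trial. Since $\nu_j^\circ\le\nu_{j-1}$ and the radii $\rho_j^\circ$ are nondecreasing,
$$
\sum_j64^j\nu_j^\circ(B(z,\rho_j^\circ))\le p_k(B(x,2\rho_k^\circ))<1/K.
$$
As $|Z^\ast|\le3K$, near pairs contribute at most 3 to (D.4).

*Far pairs.* If there are any, define
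$$
h(y)=\max_{(x,j)\text{ far}}\ (\lambda_j-D(y,x))_+ .
$$
A far pair has $\lambda_j<D(x,Z^\ast)\le1$. So $h\in\mathcal H$, and $h$ vanishes on $Z^\ast$.

Suppose $h(S_n)>0$, with the maximum attained at $(x,j)$. Then $h(S_n)\le\lambda_j$ and $d(S_n,x)\le\rho_j^\circ$. Since $x$ retains mass in the trial at $\rho_j^\circ$, observation $n$ is filled to capacity in that trial. At most $|\nu_{j-1}|/(64^j\varepsilon^2)$ observations can be filled. Hence
$$
\|h\|_N^2\le\sum_j\lambda_j^2\,\frac{|\nu_{j-1}|}{64^j\varepsilon^2}=K\Pi,
$$
and (D.3) gives $\nu(h)\le\varepsilon\sqrt{K\Pi}$.

For each $x$, the sum of $64^j$ over its far pairs is at most twice the largest term, and so at most $2h(x)/(\varepsilon\sqrt K)$. Far pairs therefore contribute at most $2\sqrt\Pi$. This proves (D.4).

*Conclusion.* Let $\Sigma=\sum_{j=0}^Ja_j$. Summing the inequality $a_j\le a_{j-1}/2+2\cdot64^j|\nu_j^\circ|$ gives $\Sigma\le1+\Sigma/2+6+4\sqrt\Pi$. By (D.1), $\Sigma\le14+64\sqrt\Sigma$. Thus $\Sigma\le2^{13}$, and the plan is a candidate.

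For $j\le J$, layer $j$ moves mass a distance of at most $4\rho_j^\circ$. So $|f(x)-f(y)|\le4\lambda_j$ on that layer. It follows that
$$
\sum_js(\gamma_j)\le\sum_{j\le J}\frac{4\lambda_j|\nu_{j-1}|}{\sqrt K}+\frac{|\nu_J|}{\sqrt K}\le4\varepsilon\Pi+\frac{2^{13}}K\le C\varepsilon.\qquad∎
$$

### D.3 The First Round

Both rounds use the following estimate.

**Lemma D.3.** *Let $(U_l,V_l)$, $l\le k$, be i.i.d., with $|V_l|\le b$ and $\mathbb E(U_l-V_l)^2\le\sigma^2$. Then*
$$
\Big\|\Big(\frac1k\sum_lU_l^2\Big)^{1/2}-(\mathbb EV_1^2)^{1/2}\Big\|_{L^2}\le\frac b{\sqrt k}+\sigma .
$$

*Proof.* Replacing each $U_l$ by $V_l$ costs at most $\sigma$, by the triangle inequality. If $\mathbb EV_1^2=0$, we are done. Otherwise, combine $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ with $\operatorname{Var}(V_1^2)\le b^2\,\mathbb EV_1^2$. ∎

For each layer $\gamma$ of level $\varepsilon_i$ and depth $j$, draw $\lceil K2^{-i/2}8^{-j}\rceil$ independent pairs from $\gamma/|\gamma|$. Measure them as in Section 3.1. By (D.2), this takes at most $CK$ pairs in total, and so at most $CT$ responses.

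Let $\hat s(\gamma)$ be $|\gamma|/\sqrt K$ times the root mean square of the measured differences. Lemma D.3, with $b=1$ and $\sigma^2=2K\tau^2$, gives
$$
\mathbb E\{\hat s(\gamma)-s(\gamma)\}^2\le2|\gamma|^2\varepsilon_0^2\,2^{i/2}8^j .
$$
Define $\mathcal E_i^2=\sum_\gamma\{\hat s(\gamma)-s(\gamma)\}^2/|\gamma|$, where the sum runs over all layers of level $\varepsilon_i$. By (D.2),
$$
\mathbb E\mathcal E_i^2\le C\varepsilon_0^2\,2^{i/2}\sum_j(4\cdot8/64)^j\le C\varepsilon_0^2\,2^{i/2}.\tag{D.5}
$$

Select the candidate that minimizes $\varepsilon_i+\sum_j\hat s(\gamma_j)$. Write $\hat\imath$ for its level index and $\hat s$ for its total estimated score.

**Lemma D.4.** *If $f\in\mathcal F_\omega$, then $\mathbb E(\varepsilon_{\hat\imath}+\hat s+\mathcal E_{\hat\imath})\le C\Psi(\omega)$.*

*Proof.* Since $q_{\nu,\omega}(K^{-1/2})\le K^{-1/2}$, there is a level between $q_{\nu,\omega}(K^{-1/2})$ and $2\Psi(\omega)$. Every layer satisfies $\mathbb E\hat s(\gamma)\le s(\gamma)+\sqrt2\,\tau|\gamma|$, and the layers of a plan have total mass 1. Comparing the selected plan with the one from Lemma D.2 gives $\mathbb E(\varepsilon_{\hat\imath}+\hat s)\le C\Psi(\omega)$.

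Also, $\mathcal E_{\hat\imath}\le\varepsilon_{\hat\imath}+\sum_i\mathcal E_i^2/\varepsilon_i$. By (D.5), the last sum has expectation at most $C\varepsilon_0\sum_i2^{-i/2}\le C\varepsilon_0$. ∎

### D.4 The Second Round and Proof of Theorem 2(a,b)

From now on, $\gamma_j$ and $v$ refer to the selected plan. At an anchor that receives total mass $\zeta_z>0$, collect $\lceil T\zeta_z\rceil$ responses. For a destination $y$, let $\hat f(y)$ be the average of these responses if $y$ is an anchor, $Y_n$ if $y$ is training observation $n$, and 0 if $y=\partial$.

Set
$$
\pi_j=\tfrac12\{|\gamma_j|+\hat s(\gamma_j)/\hat s\},
$$
or $\pi_j=|\gamma_j|$ if $\hat s=0$. Independently for $k=1,\dots,K$, draw a depth $j$ from $\pi$, draw a pair $(x_k,y_k)$ from $\gamma_j/|\gamma_j|$, and measure it. Let $U_k$ be the measured difference multiplied by $|\gamma_j|/\pi_j$. By Lemma D.1, the two rounds together have budget $(CK,CT)$. Neither round depends on $w$.

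Write $w_m=\xi(S_m^\star)/M$, so that $|\xi|\le1$. The interval is
$$
I=\sum_j\int\xi(x)\hat f(y)\,d\gamma_j(x,y)+\frac1K\sum_{k=1}^K\xi(x_k)U_k\ \pm\ \Big\{\sqrt{\frac2\alpha}\Big(\|v\|_2+\frac{\|U\|_2}K\Big)+\frac{12\varepsilon_0}\alpha\Big\}.
$$

*Coverage.* Let $f\in\mathcal F_{\rm all}$. Condition on the first round, which is independent of the training responses. The first marginal of $\sum_j\gamma_j$ is $\nu$, so the center of $I$ has conditional mean $w(f)$.

Let $V_k$ be the noiseless version of $U_k$, and put $\varsigma^2=\mathbb EV_1^2/K$, with the expectation again conditional. Since $|\gamma_j|/\pi_j\le2$, we have $|V_k|\le2$ and $\mathbb E(U_k-V_k)^2\le8K\tau^2$. The training, anchor and pair terms are independent, so the center has variance at most
$$
\|v\|_2^2+\tau^2+(\varsigma^2+8\tau^2).
$$
By Lemma D.3, $\|U\|_2/K$ is within $3\varepsilon_0$ of $\varsigma$ in $L^2$. Two applications of Chebyshev's inequality show that, with probability at least $1-\alpha$,
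$$
|\text{center}-w(f)|\le\sqrt{2/\alpha}\,(\|v\|_2+\varsigma+3\tau)\quad\text{and}\quad\varsigma\le\|U\|_2/K+3\varepsilon_0\sqrt{2/\alpha}.
$$
On this event, $w(f)\in I$. This proves (a).

*Width.* By the choice of $\pi$,
$$
\varsigma^2=\sum_j\frac{s(\gamma_j)^2}{\pi_j}\le2\sum_j\frac{\hat s(\gamma_j)^2}{\pi_j}+2\sum_j\frac{\{\hat s(\gamma_j)-s(\gamma_j)\}^2}{\pi_j}\le4\hat s^2+4\mathcal E_{\hat\imath}^2 .
$$
Lemma D.1 gives $\|v\|_2\le C\varepsilon_{\hat\imath}$. So the conditional expected width is at most $C\alpha^{-1}(\varepsilon_{\hat\imath}+\hat s+\mathcal E_{\hat\imath})$. Lemma D.4 proves (b). ∎

## E Proof That Two Rounds Are Needed

We build blocks of targets such that each Lipschitz constant makes a different block the important one.

Fix integers $n\ge16A$ and $b\ge322A$. Let $K$ be a large multiple of $2^n$, and put $T=K^2$. Block $j=1,\dots,n$ consists of $K$ translates, spaced $b^{2j}$ apart, of a clump of $b^{n-j}$ targets with diameter at most $1/K$. Place the blocks at least $b^{2n}$ apart, and let $\mathcal S=\mathcal A$ be the set of targets. Then $M\ge6K$, and block $j$ has $\nu$-mass $c_0b^{-j}$, where $c_0\ge1$ does not depend on $j$ or $K$.

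Let $\omega_j(\rho)=\min(1,b^{-2j}\rho)$. Put an anchor in every clump of block $j$, and in every $2^{j-i}$th clump of each block $i<j$. This set $Z$ has at most $2K$ points, and
$$
\int\omega_j(d(x,Z))\,d\nu(x)\le c_0b^{-j}\sum_{i<j}(2/b)^{j-i}+c_0\sum_{i>j}b^{-i}+\frac1K\le6c_0b^{-j-1}+\frac1K .
$$
For large $K$, it follows that $\Psi(\omega_j)\le7c_0b^{-j-1}/\sqrt K$ for every $j$.

Now take a one-round design with at most $AK$ sites. In some block $j$, it visits at most $K/16$ clumps on average. With probability at least $7/8$, at least $K/2$ clumps of this block are unvisited.

Set $f=1/2\pm1/4$ on the clumps of block $j$, with independent uniform signs, and $f=1/2$ elsewhere. Then $f\in\mathcal F_{\omega_j}$, and the sites are independent of the signs. Lemma C.2, with $\lambda=c_0b^{-j}/(4K)$ and $k=K/2$, gives
$$
\sup_{f\in\mathcal F_{\omega_j}}\mathbb E_f|I|\ge\frac{c_0b^{-j}}{46\sqrt K}\ge\frac b{322}\Psi(\omega_j)\ge A\Psi(\omega_j).\qquad∎
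$$

## F Proof of the Results for GLM Coefficients

The score equation is $\Gamma(\beta(f))=(w^p(f))_{p\le P}$, where
$$
\Gamma(\beta)=\frac1M\sum_mX_m^\star\,\kappa'(X_m^{\star\mathsf T}\beta).
$$
On the ball $\|\beta\|_2\le B_0$, the Jacobian of $\Gamma$ is symmetric, with eigenvalues between positive constants that depend only on $P,\lambda_0,B_0$. So $\Gamma$ is bi-Lipschitz on this ball.

*Upper bounds.* Form an interval for each $w^p(f)$ at level $1-\alpha/P$. Theorem 1 requires $P$ designs for this, while the single design of Theorem 2 serves every $p$. The set of $\beta$ in the ball that $\Gamma$ maps into the product of these intervals covers $\beta(f)$ with probability at least $1-\alpha$. Its diameter is at most a constant times the sum of their lengths. Report its smallest enclosing box.

*Lower bounds.* Given simultaneous intervals for $\beta$, intersect their product with the ball and apply the $p$th coordinate of $\Gamma$. This gives a valid interval for $w^p(f)$, whose length is at most a constant times that of the longest original interval. Appendix C then applies, provided its surfaces satisfy Assumption 4.

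Those surfaces take values in $[1/4,3/4]$. For $u$ in this range, both models satisfy $\kappa(\eta)-u\eta\ge|\eta|/4$ and $\kappa(0)\le1$. So $\beta(f)$ exists, and comparison with $\beta=0$ gives $M^{-1}\sum_m|\eta_m|\le4$, where $\eta_m=X_m^{\star\mathsf T}\beta(f)$. Hence
$$
\lambda_0\|\beta(f)\|_2^2\le\frac1M\sum_m\eta_m^2\le4\sqrt P\,\|\beta(f)\|_2,
$$
and $\|\beta(f)\|_2\le B_0$, as required. For the lower bound in (b), use the intercept column, whose weights are $\nu$. ∎
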